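# A κ² log n Hardness Gap for Partitioning a Poset into Chains of Limited Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shum and Trotter proved that it is NP-complete to decide whether a poset can be partitioned into p chains of at most κ elements each. We show that, for every fixed κ ≥ 4, it is NP-hard even to distinguish such posets from those in which every partition into p chains has a chain of at least cκ² ln n elements. Here n is the size of the poset and c > 0 is an absolute constant. If (1+ε)p chains are allowed, with ε fixed and sufficiently small in terms of κ, hardness persists up to length cκ² ln(1/ε).

The hard instances are *full*: p is the width, and every element lies in a maximum antichain. On full instances, a rounding algorithm matches both bounds up to a constant factor, and the case κ ≤ 3 is polynomial-time solvable. For unbounded κ, the optimal chain length on full instances can be approximated within O(n^{1/3} log n), but not within n^{1/4−θ} for any fixed θ > 0 unless NP = ZPP.

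## 1. Introduction

By Dilworth's theorem, a poset of width p splits into p chains, and a matching algorithm finds them. The theorem says nothing about the *lengths* (cardinalities) of these chains. For a poset S on n elements, let ℓ(S,q) be the least possible length of the longest chain in a partition of S into at most q chains. The **M**inimum **P**artition into **L**imited-length **C**hains (MPLC) Problem, in decision form, asks whether ℓ(S,p) ≤ κ. Shum and Trotter [1991, Theorem 2.1] proved it NP-complete, already for κ = 3.

Suppose we are promised that ℓ(S,p) ≤ κ. We study two questions:

(1) how short can a polynomial-time algorithm keep the chains if it must use p of them?

(2) how short can it keep them if it may use (1+ε)p?

In scheduling terms, the elements are unit jobs, a machine can serve only a chain, and we ask how much overload must be tolerated.

Bodlaender and Jansen [1995] extended NP-completeness to interval orders for fixed κ ≥ 4, and Jansen [2003] extended it to two-dimensional posets for fixed κ ≥ 6. Moonen and Spieksma [2008] obtained APX-hardness and a 2-approximation for a weighted extension of MPLC. All these results enforce the length limit exactly.

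The closest work on question 1 concerns multi-level bottleneck assignment. Extending Dokka, Kouvela and Spieksma [2012], Dokka and Goerigk [2019] showed that with 3u levels and 0–1 weights, u fixed, it is NP-hard to distinguish optimum 1 from optimum u+1. Replacing each node of weight 1 by a chain of 3u+1 elements turns this into a gap of κ versus κ²/12 + κ for MPLC, where κ = 6u. That gap is bounded for each fixed κ, and the size of the reduction is exponential in κ.

We obtain a gap that is unbounded already at κ = 4. Call (S,p) *full* if p is the width of S and every element belongs to an antichain of size p. On full instances we answer both questions up to absolute constant factors, assuming P ≠ NP. For fixed κ ≥ 4 the answers are Θ(κ² log n) and, for sufficiently small fixed ε, Θ(κ² log(1/ε)). The lower bounds apply a fortiori to arbitrary posets. The upper bounds are proved only for full instances.

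Section 2 proves the lower bounds. Section 3 lets κ grow and obtains polynomial inapproximability under randomized reductions. Section 4 gives the algorithm, and Section 5 lists what remains open.

## 2. Computational Complexity of MPLC with Relaxed Limits

**Theorem 2.1** There is an absolute constant c > 0 such that, for every fixed κ ≥ 4, it is NP-hard to distinguish full instances with ℓ(S,p) ≤ κ from

(a) full instances with ℓ(S,p) ≥ cκ² ln n;

(b) full instances with ℓ(S,⌊(1+ε)p⌋) ≥ cκ² ln(1/ε), where ε is any fixed number with 0 < ε ≤ ε₀(κ).

The alternatives exclude each other once n is large, respectively once ε is small. We prepare the proof with three lemmas.

**Samplers and transversals.** We use two published results.

First, there is δ > 0 for which it is NP-hard to distinguish satisfiable 3CNF formulas, with each variable in five clauses, from those in which at most a 1−δ fraction of the clauses can be satisfied (Arora et al. [1998]; Feige [1998]).

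Second, for each λ > 0 there is d such that, on any finite set V, one can construct in polynomial time a d-regular multigraph whose normalized adjacency matrix has norm at most λ on vectors with sum zero. (Take powers of the expanders in Dinur [2007, Section 2].) Neighbors are counted with multiplicity.

For λ = α/3 we call this multigraph an *α-sampler*. It has the following property.

> If X ⊆ V has density μ ≥ α, then fewer than α|V| vertices have at most μd/2 neighbors in X.  (2.1)

Indeed, the fraction of neighbors in X has mean μ and variance at most λ²μ. Chebyshev's inequality bounds the proportion of exceptional vertices by 4λ²/μ < α.

Given a graph whose vertices are divided into classes, a *transversal* has one vertex from each class, and a *partial transversal* has at most one. The next lemma is a variant of the conflict graph of Feige et al. [1996], amplified by expanders in the spirit of Alon et al. [1995].

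**Lemma 2.2** There is an integer Δ ≥ 2 with the following property. Given a graph G of maximum degree at most Δ, with m nonempty vertex classes of size at most Δ, it is NP-hard to distinguish between the cases:

(Y) some transversal is independent;

(N) for any partial transversals I, J of size at least m/4, not necessarily disjoint, some edge has one end in I and the other in J.

**Proof:** Take a formula as above with m clauses, and put an α-sampler on the clauses, where α = min{δ/2, 1/4}. The class of clause y consists of all assignments to the variables in the neighbors of y that satisfy those neighbors. If a class is empty, the formula is unsatisfiable, and we output K₅ with singleton classes. Otherwise, join two vertices when they give different values to some variable. Degrees and class sizes are bounded, and a satisfying assignment gives (Y).

Suppose I, J violate (N). By (2.1), more than (1−2α)m ≥ (1−δ)m clauses are adjacent both to the index of a class meeting I and to the index of a class meeting J. Each variable of such a clause is assigned by some member of J. Hence all members of I that assign it agree. These common values satisfy all the clauses just counted, so the formula is of the satisfiable kind. ■

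**Switching networks.** A *network* has a set of *nodes* and stages 1,…,h. Each stage has *selectors* and *switches*. A selector has a finite nonempty set of *values*. A switch is attached to one value of one selector of its stage. It has a list (u₁,…,u_r) of distinct input nodes and a list (v₁,…,v_r) of distinct output nodes, with r ≥ 1. Each node is an output of at most one switch and an input of at most one switch. If it is both, it is an input at a later stage.

A *setting* picks one value of every selector. A switch is *on* if its value is picked. Switches come in two kinds.

- A *shift* links uᵢ to vᵢ for all i when off. It links uᵢ to v_{i+1} for all i < r when on.
- A *gate* has r = 1. It links u₁ to v₁ when on and makes no link when off.

The links divide the nodes into directed paths, called *tracks*.

The next lemma synchronizes many switches by means of long alternating paths. Dokka and Goerigk [2019] use this device to synchronize copies of a matching instance.

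**Lemma 2.3** From a network with N nodes and N′ selectors one can construct in polynomial time a full instance (S,p), with S containing the nodes and |S| ≤ 3N+2N′, such that:

(i) if under some setting every track has at most k nodes, then ℓ(S,p) ≤ k+2;

(ii) for each partition of S into at most p+s chains, there are a setting and at most s *broken* selectors per stage such that every link made by a switch of an unbroken selector joins two elements of the same chain.

**Proof:** Give each switch two new elements, an *entry* a and an *exit* b. The lower and upper lists of a shift are (u₁,…,u_r,a) and (v₁,…,v_r,b). Those of a gate are (u₁,a) and (b,v₁).

Give each selector an entry a′ and an exit b′. For each of its values, concatenate the lower lists of the attached switches into (x₁,…,x_q). Concatenate their upper lists, in the same order, into (y₁,…,y_q). Form the path

a′, y₁, x₁, y₂, x₂, …, y_q, x_q, b′.

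The union of these paths over all values is the *gadget* of the selector. It is a bipartite multigraph with equally many lower vertices (a′ and the xᵢ) and upper vertices (b′ and the yᵢ).

The gadget has exactly one perfect matching per value. This matching uses a′y₁, x₁y₂, …, x_q b′ on the path of that value, and the edges xᵢyᵢ on all other paths. Its edges between two nodes are precisely the links that the selector's switches make when that value is picked.

For an element z, let in(z) be the stage in which z is an upper vertex, or 0 if there is none. Let out(z) be the stage in which it is a lower vertex, or h+1 if there is none. Then in(z) < out(z). Direct all gadget edges upward and let S be the transitive closure. We have

> z < z′ implies out(z) ≤ in(z′), with equality only if zz′ is a gadget edge.  (2.2)

Thus W_t = {z : in(z) ≤ t < out(z)} is an antichain for 0 ≤ t ≤ h, and these antichains cover S. We obtain W_t from W_{t−1} by exchanging the lower vertices of stage t for the upper ones. So all W_t have the same size p.

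The perfect matchings given by any setting divide S into p paths, starting at the elements of W₀. Hence (S,p) is full. Each path contains at most one track, one entry and one exit, which proves (i).

For (ii), consider a chain of the partition that contains a lower vertex z of stage t. If it meets W_t in z′, then (2.2) excludes z′ < z and shows that zz′ is a gadget edge. The lower vertices of stage t lie in distinct chains, and at most s chains miss W_t. So the partition induces a perfect matching in all but at most s gadgets of stage t. These matchings determine values for their selectors. Call the other selectors broken and set them arbitrarily. ■

**Tests and a random walk.** Let G be as in Lemma 2.2. Introduce a *first* selector for each class, with the vertices of the class as values. Introduce a *second* selector for each edge gg′, with values g, g′ and "neither".

A *test* is a pair consisting of a value of a first selector and a value of a second selector. It *fails* if exactly one of the two is picked, and *passes* otherwise. For each edge and each end g of it, take the test pairing the value g of its class with the value g of the edge. Add m tests that always pass, each with two new single-valued selectors.

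Let Q be the resulting set of tests. Then m ≤ |Q| ≤ (Δ²+1)m, and each selector occurs in at most Δ² tests.

In case (Y), some choice of values passes every test. In case (N), take a maximal matching in the subgraph induced by the chosen transversal. The unmatched vertices are independent, so they number fewer than m/4. Each of the more than 3m/8 matching edges has a failing test. With β = 1/(4Δ²+4) we conclude:

> In case (N), under every choice of values, the passing tests and the failing tests each have density at least β in Q.  (2.3)

A network *with T rounds* will have 2T stages. Stage 2t−1 has fresh copies of the first selectors, and stage 2t has fresh copies of the second selectors. Given a setting, put χ_t(q) = −1 if test q fails in round t, and χ_t(q) = 1 otherwise.

In the construction for large κ, a failing test will reverse the direction of a track moving along an interval. The next lemma shows that such reversals confine the track for quadratically long. Put γ = β/2. For an integer H ≥ 1 put

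B = max{1, ⌊γ²H²/4⌋}, so that γ²H²/8 ≤ B ≤ H².

**Lemma 2.4** Let η₁,…,η_B be independent signs, each taking either value with probability at least γ. Put σ_t = η₁⋯η_t and X_t = σ₁+⋯+σ_t. Then max_t |X_t| ≤ H with probability at least 3/4. Moreover, for each e ∈ {−1,1}, with probability at least γ/2,

> max_t |X_t| ≤ H and eX_B ≥ 0.  (2.4)

**Proof:** The first claim is trivial for B = 1, so for this claim assume B ≤ γ²H²/4. Let τ_t = Eη_t, so that |τ_t| ≤ 1−2γ. Define y_B = 0 and y_{t−1} = τ_t(1+y_t). Backward induction gives 1+|y_t| ≤ 1/(2γ).

With σ₀ = 1, the sequence M_t = X_t + σ_t y_t − y₀ starts at 0 and has increments σ_{t−1}(η_t−τ_t)(1+y_t). It is therefore a martingale with EM_B² ≤ B/(4γ²). By Kolmogorov's maximal inequality, max_t |M_t| < √B/γ with probability at least 3/4. In that event |X_t| ≤ (√B+1)/γ ≤ H for all t.

Changing η₁ negates every X_t. So the event max_t |X_t| ≤ H depends only on η₂,…,η_B. Given these signs, at least one value of η₁ makes eX_B ≥ 0. This proves the second claim. ■

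**Proof of Theorem 2.1:** We shall find absolute constants c₀ > 0 and D ≥ 2, and a constant K = K(κ) ≥ 2, with the following property. Given G and an integer k ≥ 1, one can construct in time polynomial in mD^k a full instance such that

> n ≤ KmD^k;
>
> in case (Y), ℓ(S,p) ≤ κ;  (2.5)
>
> in case (N), ℓ(S,p+s) ≥ c₀κ²k for every integer s with 0 ≤ s ≤ m/(KD^k).

This suffices. For (a), take k = ⌈ln(Km)⌉. The reduction is then polynomial, and ln n ≤ (1+ln D)k.

For (b), let ε ≤ (KD)^{−4} and take k = ⌊ln(1/ε)/(4 ln D)⌋. Then k ≥ 1 and k ≥ ln(1/ε)/(8 ln D). Also εK²D^{2k} ≤ 1, so that εp ≤ εn ≤ m/(KD^k).

We prove (2.5) by two constructions.

**The case 4 ≤ κ ≤ 16.** Use k stages, each with one selector per class, whose values are the vertices of the class. For each walk ω = (g₁,…,g_k) in G create nodes (ω,0),…,(ω,k). In stage t place a gate from (ω,t−1) to (ω,t), attached to g_t. There are at most mΔ^k walks, so Lemma 2.3 gives n ≤ 5m(2Δ)^k.

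In case (Y), pick the same independent transversal at every stage. No two consecutive gates of a walk are on. Tracks have at most two nodes, so ℓ(S,p) ≤ 4.

In case (N), take a partition into at most p+s chains with s ≤ m/4, and apply Lemma 2.3(ii). Let I_t be the set of vertices picked by the unbroken selectors of stage t, so |I_t| ≥ 3m/4. Put J₁ = I₁. Let J_{t+1} consist of the members of I_{t+1} that have a neighbor in J_t.

If |J_t| ≥ m/4, then (N) gives |I_{t+1} ∖ J_{t+1}| < m/4, whence |J_{t+1}| ≥ m/2. So J_k is nonempty, and some walk has g_t ∈ I_t for all t. Its k+1 nodes lie in one chain. This gives (2.5) for any c₀ ≤ 1/256 and D ≥ 2Δ.

**The case κ ≥ 17: construction.** Put H = ⌊(κ−9)/8⌋ ≥ κ/24. Let B be as above and let T = kB.

We first choose a list Ω of words in Q^T. Put an α₁-sampler of degree d₁ on Q, where α₁ = min{β, 1/(4B)}. Let V = Q × {1,…,d₁}^B. The element (q,i₁,…,i_B) of V *spells* the word of length B whose t-th letter is the i_t-th neighbor of q.

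Next put a (γ/16)-sampler of degree d₂ on V. Although d₁ depends on κ, the degree d₂ is an absolute constant. For every walk (z₁,…,z_k) in this second sampler, include in Ω the concatenation of the words spelled by z₁,…,z_k. (Using expander walks in place of independent trials goes back to Ajtai, Komlós and Szemerédi [1987].)

Counting with multiplicity, |Ω| = |V|d₂^{k−1}. Both samplers are regular, so each test occupies each position in exactly |Ω|/|Q| words.

The network has T rounds. Each word ω in the list Ω has its own nodes

- u(t,x,j) for 0 ≤ t ≤ T, |x| ≤ 2H+1, |j| ≤ T;
- v(t,x,j) for 1 ≤ t ≤ T, |x| ≤ 2H, |j| ≤ T.

All indices are integers. We call x the *position* and (−1)^j the *direction*. For each round t and each |x| ≤ 2H, the word has two shifts.

- The shift of stage 2t−1 has inputs u(t−1,x,j) and outputs v(t,x,j), listed by increasing j. It is attached to the first value of the test ω_t.
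- The shift of stage 2t has inputs v(t,x,j) and outputs u(t,x+(−1)^j,j), listed by decreasing j. It is attached to the second value of ω_t.

The output lists are disjoint because (x,j) ↦ (x+(−1)^j,j) is injective.

Let a, b ∈ {0,1} indicate whether the two shifts are on. A track through u(t−1,x,j) either stops or continues to

> u(t, x+(−1)^{j′}, j′), where j′ = j+a−b.  (2.6)

It certainly continues if |x| ≤ 2H and |j| < T. Its direction changes exactly when ω_t fails.

There are O(|Ω|HT²) nodes and O(mT) selectors. Since T ≤ 2^k B, we have n ≤ KmD^k when D ≥ 4d₂ and K is large enough in terms of κ.

**The case κ ≥ 17: analysis.** In case (Y), pass all tests in every round. By (2.6), the u-nodes of a track have the same j and strictly monotone positions. So a track has at most 4H+3 u-nodes and at most 8H+7 nodes in all. Hence ℓ(S,p) ≤ 8H+9 ≤ κ.

In case (N), take a partition into at most p+s chains, and the setting supplied by Lemma 2.3(ii). For a word ω put

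x_t = Σ_{i≤t} χ₁(ω₁)⋯χ_i(ω_i).

Call ω *trapped* if |x_t| ≤ 2H for all t. By (2.6), the track starting at the node u(0,0,0) of a trapped word has positions x_t and contains 2T+1 nodes. We claim that at least γ|V|/8 members of Ω are trapped.

Divide the rounds into k blocks of length B. Call z ∈ V *e-steering* for a block if the signs that the rounds of this block assign to the word spelled by z satisfy (2.4).

Apply (2.1) to the 2B sets of passing and of failing tests in the block, using (2.3). For at least half of all q ∈ Q, each of these sets contains at least a γ fraction of the neighbors of q. For such q and uniform i₁,…,i_B, Lemma 2.4 applies. So for each block and each e, the e-steering elements have density at least γ/4 in V.

Let A_i be the set of last vertices of walks (z₁,…,z_i) whose words satisfy |x_t| ≤ 2H for all t ≤ iB, and |x_{iB}| ≤ H. We show by induction that A_i has density at least γ/8. The set A₁ contains all steering elements for the first block.

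For the inductive step, fix one such walk for each member of A_i. If it ends with position x and direction σ, label it with a sign e for which eσx ≤ 0. Appending an e-steering element for block i+1 leads through the positions x+σX_t. These have absolute value at most 2H. The last has absolute value at most H, because x·σX_B ≤ 0.

The members of A_i with the more frequent label e have density at least γ/16. By (2.1), all but a γ/16 fraction of V have a neighbor among them. Every e-steering element with such a neighbor lies in A_{i+1}. Thus A_{i+1} has density at least γ/4 − γ/16 ≥ γ/8. Taking i = k proves the claim.

In each round at most 2sΔ² tests involve a broken selector. The number of members of Ω that use such a test in the corresponding round is therefore at most

2sΔ²T|Ω|/|Q| ≤ 2sΔ²B(2d₂)^k |V|/m.

This is less than γ|V|/8 when s ≤ m/(KD^k) and K > 16Δ²B/γ. So some trapped word avoids all broken selectors. Its long track lies within one chain, of length at least

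2kB ≥ γ²κ²k/2304.

Hence (2.5) holds in both cases, with c₀ = γ²/2304 and D = max{2Δ, 4d₂}. ■

In particular, for every L there is ε > 0 with the following property. Given a poset that can be partitioned into p chains of length at most 4, it is NP-hard to find a partition into at most (1+ε)p chains of length at most L.

## 3. Growing Length Limits

The list Ω grows exponentially with κ². Replacing it by random wiring preserves the quadratic gap when κ is a power of n.

**Theorem 3.1** Fix 0 < θ < 1/4. Unless NP = ZPP, no polynomial-time algorithm partitions every full instance into p chains of length at most n^{1/4−θ}ℓ(S,p). The same holds for the length bound ℓ(S,p)^{2−θ}.

**Proof:** Take G, Q and γ from Section 2. For an integer H to be chosen, let B be as before, and put T = B and R = 8Δ²H.

For each round t ≤ T and test q, create nodes u(t,q,i), v(t,q,i) and w(t,q,i), for all integers i with |⌊i/R⌋| ≤ 3H. Their position is ⌊i/R⌋ and their direction is (−1)^i. For each t and q there are two shifts.

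- The shift of stage 2t−1 leads from the u-nodes to the v-nodes, listed by increasing i. It is attached to the first value of q.
- The shift of stage 2t leads from the v-nodes to the w-nodes, listed by decreasing i. It is attached to the second value of q.

A *cell* consists of the |Q|R/2 u-nodes, or w-nodes, with a given round t, position x and direction σ. Whenever both cells exist, identify the w-cell (t,x,σ) with the u-cell (t+1,x+σ,σ) by a uniformly random bijection. Choose these bijections independently. Lemma 2.3 gives a full instance with n = O(mH⁴).

In case (Y), pass all tests. A track that crosses a round keeps its index i, so its position moves monotonically from round to round. It has at most 6H+1 u-nodes and at most 12H+4 nodes in all. Thus ℓ(S,p) ≤ 18H for every wiring.

In case (N), fix a setting. Place a token on every u-node of round 1 with direction 1 and position |x| < H, and let the tokens follow their tracks. A token *survives* if it reaches a w-node of round T.

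Follow a uniformly chosen token from one starting cell. In each round, given its past, it is uniformly distributed on its current cell. Its tests are therefore independent and uniform; if the token is lost, extend the sequence by independent draws. By (2.3) and Lemma 2.4, the corresponding sums satisfy max_t |X_t| ≤ H with probability at least 3/4.

The token's displacement differs from X_t only through rounds in which the shifts alter ⌊i/R⌋, by one. This requires i ≡ 0 or −1 (mod R), which has probability at most 2/R per round. Since 2T/R ≤ H/4, there are fewer than H such rounds with probability at least 3/4.

When both events occur, the position stays within 3H−2 of the origin and the token survives. So the expected number of survivors is at least HmR/4.

We next show that every set A of u-nodes of one round, or of w-nodes of one round, satisfies

> Pr[no token visits A] ≤ ∏_{a∈A} Pr[no token visits a].  (3.1)

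This is the negative correlation familiar from exclusion processes. It holds at the start, and it is preserved when the tokens move by a fixed partial injection.

It is also preserved by an independent uniform permutation of one cell. Indeed, if A has r nodes in that cell, their product in the bound is replaced by its average over all r-subsets of the cell. By Maclaurin's inequality, this average is at most the r-th power of the mean probability over the cell. That mean is the new probability at each node of the cell. This proves (3.1).

Applying (3.1) to all w-nodes of round T, no token survives with probability at most exp(−HmR/4) = exp(−2Δ²mH²). The number of settings is at most

(Δ^m · 3^{mΔ²/2})^T ≤ exp(Δ²mH²).

So with probability at least 1−e^{−4}, every setting has a survivor. Lemma 2.3(ii) with s = 0 then gives ℓ(S,p) > 2T ≥ γ²H²/4.

Finally take H = (2m)^j, with j a sufficiently large constant depending on θ. Both 18Hn^{1/4−θ} and (18H)^{2−θ} are then less than γ²H²/4. Either algorithm would yield a procedure that always accepts (Y) and rejects (N) with probability at least 1/2; the bijections can be sampled with negligible error. Hence NP ⊆ coRP, which implies NP = ZPP. ■

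## 4. A Rounding Algorithm for Full Instances

**Reduction to matchings.** Let (S,p) be full, and fix a partition into p chains. A maximum antichain is then a vector with one coordinate in each chain.

The coordinatewise minimum of two maximum antichains is an antichain. Indeed, if its i-th coordinate were below its j-th, the same would hold in the antichain supplying the j-th. The dual argument applies to the coordinatewise maximum.

For each element, compute a maximum antichain containing it. Sort these vectors by a sorting network, with each comparison replacing two vectors by their coordinatewise minimum and maximum. We obtain maximum antichains W₀ ≤ W₁ ≤ ⋯ ≤ W_h that cover S. Each element lies in consecutive W_t.

Let E_t be the set of arcs (u,v) with u < v, u ∈ W_{t−1}∖W_t and v ∈ W_t∖W_{t−1}. The index t increases strictly along every directed path.

In a partition into p chains, each chain meets each W_t exactly once. It cannot descend from W_{t−1} to W_t, since every element of W_{t−1} is at most some element of the antichain W_t. So the partition yields a perfect matching in every E_t. Conversely, perfect matchings in all the E_t divide S into p paths from W₀ to W_h. Partitions into p chains are thus the same as independent choices of these perfect matchings.

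**Theorem 4.1** On full instances, MPLC is polynomial-time solvable for κ ≤ 3.

**Proof:** For κ ≤ 2 this holds for all posets (Shum and Trotter [1991]). A path from W₀ to W_h has four or more elements exactly when it uses an arc (u,v) with u ∉ W₀ and v ∉ W_h. Delete these arcs and test each E_t for a perfect matching. ■

**Rounding.** Write a₊ = max{a,0}. We use Berger's power inequality (see Pearcy [1966]): if a square matrix F satisfies |⟨Fz,z⟩| ≤ ρ‖z‖² for all complex vectors z, then |⟨F^L z,z⟩| ≤ ρ^L‖z‖² for all z and all integers L ≥ 1.

**Theorem 4.2** Given a full instance with ℓ(S,p) ≤ κ and an integer L ≥ 1, one can find in deterministic polynomial time a partition into p chains C such that

> Σ_C (|C|−L)₊ ≤ n · min{ρ^L, 2^{−⌊L/L₀⌋}},  (4.1)

where ρ = cos(π/(κ+1)) and L₀ = ⌈12√(nκ)⌉.

**Proof:** We may assume L ≤ n. Find weights x_P ≥ 0 on the paths P from W₀ to W_h that have at most κ elements, such that Σ_{P∋v} x_P = 1 for all v. Such weights exist by hypothesis. They can be computed from a linear program for a flow on the pairs (v,j), where j ≤ κ records the place of v on its path.

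Let F be the S × S matrix in which F(u,v) is the total weight of the paths using arc (u,v). The block of F belonging to each E_t is doubly stochastic. With **1** the all-ones vector, put

Φ(F) = ⟨F^L **1**, **1**⟩.

No path uses two arcs of the same E_t, so Φ is affine in each block when the other blocks are fixed. By Birkhoff's theorem, solving an assignment problem replaces one block by a permutation matrix without increasing Φ. Do this for each block in turn, as in the method of conditional expectations. The result is a partition into p chains, and its value of Φ is the left side of (4.1). It remains to bound Φ(F) for the initial matrix.

*First bound.* A path with j vertices has largest adjacency eigenvalue 2cos(π/(j+1)). Therefore

|⟨Fz,z⟩| ≤ Σ_P x_P Σ_{(u,v)∈P} |z_u||z_v| ≤ ρ Σ_P x_P Σ_{v∈P} |z_v|² = ρ‖z‖².

The power inequality gives Φ(F) ≤ nρ^L.

*Second bound.* Run the Markov chain with transition matrix F from an element v₀ until it reaches W_h. Let μ(v) be the probability that it visits v. We shall show that Σ_v μ(v) ≤ 6√(nκ). By Markov's inequality, the chain then makes L₀ steps with probability at most 1/2, from any start. This gives Φ(F) ≤ n2^{−⌊L/L₀⌋}.

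We use sorted partial sums, in the manner of Lovász and Simonovits [1990]. Let t₀ be the first index with v₀ ∈ W_{t₀}. For t ≥ t₀, the values of μ on W_t sum to 1. Let m_k(t) be the sum of the k largest of them, for 1 ≤ k ≤ p.

Fix t > t₀. Let μ₁ ≥ ⋯ ≥ μ_p be the values on W_{t−1}, and put μ_{p+1} = 0. For v ∈ W_t∖W_{t−1} define

J_v(a) = Σ_u F(u,v)(μ(u)−a)₊ − (μ(v)−a)₊.

This is nonnegative, because μ(v) is the average Σ_u F(u,v)μ(u).

For a ∈ [μ_{k+1},μ_k] we have m_k(t−1) = ka + Σ_{u∈W_{t−1}} (μ(u)−a)₊, whereas m_k(t) ≤ ka + Σ_{v∈W_t} (μ(v)−a)₊. Hence

> m_k(t−1) − m_k(t) ≥ Σ_{v∈W_t∖W_{t−1}} J_v(a).  (4.2)

On this interval J_v is a linear function minus a convex one, so it is concave. Its value at the midpoint is thus at least half its value at any point of the interval. Also

J_v(μ(v)) = Σ_u F(u,v)(μ(v)−μ(u))₊.

Now fix 0 < τ ≤ 1. If μ(v) ≥ τ/2, then μ(v) lies in such an interval with k ≤ 2/τ. Each m_k decreases by at most 1 in total. Summing (4.2) at the midpoints, over all t and all k ≤ min{p, 2/τ}, gives

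> Σ_{v≠v₀ : μ(v)≥τ/2} Σ_u F(u,v)(μ(v)−μ(u))₊ ≤ 4/τ.  (4.3)

Let U = {v : μ(v) ≥ τ}. A path P that avoids v₀ starts with μ = 0. If it meets U, then μ rises by at least τ/2 along arcs of P counted in (4.3). So these paths have total weight at most 8/τ². The paths through v₀ have total weight 1. Consequently |U| ≤ 9κ/τ², and

Σ_v μ(v) ≤ ∫₀¹ min{n, 9κ/τ²} dτ ≤ 6√(nκ). ■

**Corollary 4.3** For a full instance with ℓ(S,p) ≤ κ, one can find in polynomial time:

(a) a partition into p chains of length at most 1 + ¼(κ+1)² ln n;

(b) for 0 < ε < 1, a partition into at most (1+ε)p chains of length at most κ + ⌈¼(κ+1)² ln(1/ε)⌉.

Moreover, on full instances ℓ(S,p) can be approximated within a factor O(n^{1/3} log n).

**Proof:** Since cos x ≤ exp(−x²/2) on [0,π/2], we have ρ ≤ exp(−4/(κ+1)²).

For (a), take L = 1 + ⌊¼(κ+1)² ln n⌋. The right side of (4.1) is less than 1, so the left side is zero.

For (b), take L = ⌈¼(κ+1)² ln(1/ε)⌉. Cut each chain C into as few pieces of length at most L+κ as possible. This needs at most (|C|−L)₊/κ cuts. Since n ≤ κp, the total number of cuts is at most εn/κ ≤ εp.

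For the last claim, try all κ ≤ n for which the linear program is feasible, and all L ≤ n, and keep the best partition. For κ = ℓ(S,p), inequality (4.1) gives length O(min{κ², √(nκ)} log n). Finally, min{κ, √(n/κ)} ≤ n^{1/3}. ■

## 5. Concluding Remarks

Assume P ≠ NP. On full instances, Corollary 4.3 shows that both bounds of Theorem 2.1 are optimal up to the value of c. Theorem 4.1 shows that the hypothesis κ ≥ 4 cannot be weakened on these instances.

Three questions remain open.

- Our rounding requires that each path use at most one arc of each matching problem, and fullness guarantees this. We do not know whether length O(κ² log n) can be achieved for arbitrary posets.
- For arbitrary posets the case κ = 3 is NP-complete, but we have not shown an unbounded gap there.
- For unbounded κ on full instances, the optimal approximation exponent lies between 1/4 and 1/3 unless NP = ZPP. We have not determined it.
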